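# Payment Rules for Coarse Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction has a coarse beliefs equilibrium, in the sense of Feffer (2024), if bidders can find their equilibrium bids from a bounded number of moments of the value distribution. This paper asks which payment rules have this property. I consider $N$ risk-neutral bidders with i.i.d. private values, and symmetric, continuous, increasing equilibria that start at a bid of zero. Payments may depend smoothly on all bids. I require that a zero bid is free and that each rank's payment rises with the payer's own bid, strictly so for the highest and lowest paying ranks. For one object, I characterize the coarse rules in closed form and show that two moments suffice whenever any finite number does. With two bidders, these rules are pay-as-bid on the relevant range of bids. If only the winner pays, there is one such rule up to relabeling: he pays $N-1$ times his bid minus $N-2$ times the second-highest bid. With several ranked prizes, the class contains a coarse rule exactly when the top prize is unique. If strictness is dropped, two-bidder auctions can require any number $n\ge2$ of moments.

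## 1 Introduction

How much must a bidder know about his market in order to bid? In a second-price auction he needs to know nothing. In a two-bidder first-price auction, a bidder with value $v$ needs the share of rivals below $v$ and their average value, which he can get from two population means. Now let the winner pay the average of the two bids. The allocation and expected revenue do not change. But if $F$ is the distribution of values, the equilibrium bid becomes $v-F(v)^{-2}\int_0^vF^2$, and it turns out that no fixed number of means is enough. Revenue-equivalent auctions can demand very different amounts of market research.

Feffer (2024) introduced a framework for measuring this demand. Each type of bidder chooses finitely many moments of an unknown type distribution and learns their values. In a coarse beliefs equilibrium, his bid is a best response at every distribution consistent with them. Feffer fixes the first-score payment rule with two sellers and varies the scoring rule. He finds that either two moments suffice or no finite number does.

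I vary the payment rule and the number of bidders. Each payment may be a smooth function of the payer's rank and of all the bids. I call the rule *regular* if a zero bid is free and each rank's payment rises with the payer's own bid, strictly so for the highest and lowest paying ranks. This covers first-price and all-pay auctions, prices that average the top bid with lower ones, and nonlinear versions of these. Bidders are risk neutral with i.i.d. private values, and equilibria are symmetric, continuous, increasing and start at zero.

**Results.** Theorem 1 lists every regular auction of one object that has a coarse beliefs equilibrium, and shows that each can be played with two moments. With two bidders, the condition is that a bidder's payment depend only on his own bid and on whether he wins, over a sufficient range of bids. With more bidders, the designer may choose a charge for each rank except the lowest. She must then give each bidder a specific rebate on every bid that he beats.

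When only the winner pays, a single format survives, up to relabeling and unused bids. If $b_{(1)}\ge b_{(2)}$ are the two highest bids, the price is
$$b_{(1)}+(N-2)\,\big(b_{(1)}-b_{(2)}\big).$$
Here everyone bids as he would in a two-bidder first-price auction, whatever $N$ is. This simplicity has a cost. With three or more bidders, every coarse regular auction of one object sometimes charges the winner more than his value.

Three extensions follow. With several ranked prizes, a coarse regular auction exists if and only if the top prize is strictly larger than the second. In scoring auctions with three or more sellers and a common marginal cost unknown to the buyer, Feffer's linearity condition on the scoring rule remains necessary when the winner's obligation may depend on all bids. Finally, once strictness is dropped, every $n\ge2$ is the exact requirement of some two-bidder auction.

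The main difficulty is necessity, since a general payment rule has no equilibrium formula. I perturb the value distribution on a short interval while holding fixed all moments learned by a grid of types. Those types keep their bids, and this confines nearly all of the equilibrium response to the short interval. Revenue equivalence then dictates how a bid in that interval must enter every other bidder's payment. The argument assumes neither uniqueness of equilibrium nor any continuity of bids in the moments.

**Related literature.** The solution concept and the first dichotomy between two and infinitely many moments are due to Feffer (2024), who also observes that the two-bidder first-price, second-price and all-pay auctions are coarse. He treats more bidders by letting them learn moments of the strongest rival's type, which are nonlinear in the population distribution. I keep his original moments and change the auction. His necessity argument also perturbs the distribution, but it differentiates strategies with respect to moments and relies on the first-score bidding formula. I know of no earlier characterization of coarse payment rules.

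Kasberger (2022) and Gretschko and Mass (2024) study first-price bidders who know a few statistics and use worst-case criteria. Filos-Ratsikas et al. (2026) count the distribution queries needed for an approximate first-price equilibrium. Constructing inputs that given linear measurements cannot distinguish is a standard method of information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988), and Lemma 1 starts from it.

Güth and van Damme (1986) and Mihelich and Shu (2018) study auctions whose price is a weighted combination of bids. The equilibrium of the rule displayed above follows by putting a negative weight into the formula for such auctions. What is new is that no other rule works. Akbarpour and Li (2020) derive pay-as-bid payments in static auctions from the auctioneer's inability to commit. Theorem 1 reaches the same property from the bidders' limited information when $N=2$, and shows that it conflicts with coarseness when $N\ge3$.

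## 2 Model

### 2.1 The Designer

A designer (she) faces $N\ge2$ bidders (he), each of whom has $k=N-1$ rivals. Bids lie in $[0,\infty)$, and ties are broken at random. A bidder who outbids $j$ rivals has *rank* $j$ and receives the quantity $w_j$, where $0=w_0\le\dots\le w_k=1$. An auction of *one object* has $w_{k-1}=0$.

A bidder of rank $j$ pays $t_j(b,c)$, where $b$ is his bid and $c_1\le\dots\le c_k$ are the rival bids. The function $t_j$ is defined on the closed region $0\le c_1\le\dots\le c_j\le b\le c_{j+1}\le\dots\le c_k$. I write $t(b;c)$ for the payment as a function of unordered rival bids.

**Assumption 1 (Regularity).**

(a) Each $t_j$ is the restriction of a smooth function, vanishes when $b=0$, and satisfies $\partial_bt_j\ge0$.

(b) There is a rank $\ell\in\{0,\dots,k\}$ such that $t_j\equiv0$ for $j<\ell$, while $\partial_bt_\ell>0$ and $\partial_bt_k>0$ everywhere.

Only the winner pays when $\ell=k$. The assumption places no sign restriction on the effect of rival bids.

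Define the *charge* for rank $j$ as
$$A_j(b)=t_j\big(b,(0,\dots,0,b,\dots,b)\big),$$
where $j$ rivals bid zero. Then $A_j(0)=0$, and $A_k$ is strictly increasing.

### 2.2 Participants

A bidder with value $v$ and rank $j$ has payoff $vw_j-t_j$. Values are drawn independently from a density $g\in\mathcal G$, the set of strictly positive densities on $[0,1]$. Let $\mathcal G_b$ consist of those that are bounded above and away from zero. A *moment* is a map $g\mapsto\mathbb E_g[\zeta(z)]$ with $\zeta$ bounded and measurable.

It is convenient to index bidders by quantile. Let $F$ be the distribution function of $g$, and set
$$V=F^{-1},\qquad P(q)=\int_0^qV(s)\,ds .$$
At $q=F(v)$, both $q$ and $P(q)=\mathbb E_g[z\mathbf 1_{z\le v}]$ are moments that type $v$ can learn.

When bids increase with values, the bidder at quantile $q$ has rank $j$ with probability $\pi_j(q)$ and expects the quantity $x(q)$, where
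$$\pi_j(q)=\binom kjq^j(1-q)^{k-j},\qquad x(q)=\sum_j\pi_j(q)w_j .$$
Note that $x'>0$ on $(0,1)$. His expected charge at the bid $b$ is
$$Z(q,b)=\sum_j\pi_j(q)A_j(b).$$
The $i$th lowest rival quantile has density $\nu_i(q)=i\pi_i(q)/q$. The functions $\nu_1,\dots,\nu_k$ form a basis of the polynomials of degree at most $k-1$.

### 2.3 Solution Concept

Throughout, an *equilibrium at $g$* is a symmetric Bayes–Nash equilibrium whose bid function is continuous and strictly increasing, with type $0$ bidding $0$.

**Definition 1.** An *$n$-moment equilibrium* is a function $\beta:[0,1]\times\mathcal G\to[0,\infty)$ such that $\beta(\cdot,g)$ is an equilibrium at every $g$, and each $\beta(v,\cdot)$ is a function of $n$ moments. The moments may depend on $v$. An auction is *coarse* if it has an $n$-moment equilibrium for some $n<\infty$.

This is the reduced form of coarse beliefs equilibrium given by Feffer (2024, Theorem 3), and I take it as the definition.

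Let $B(q)$ be the bid at quantile $q$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. By the envelope characterization of incentive compatibility (Myerson, 1981), a continuous, strictly increasing $B$ with $B(0)=0$ is an equilibrium if and only if
$$T_B(q):=\mathbb E\,t\big(B(q);B(U_1),\dots,B(U_k)\big)=\int_0^qVx'=x'(q)P(q)-\int_0^qx''P\tag{1}$$
for all $q$. Bids above $B(1)$ need no separate check, because $\partial_bt_k\ge0$.

## 3 Characterization

The main result identifies the coarse auctions of one object. Let $X^*=\{b:A_k(b)<N-1\}$.

**Theorem 1.** *For a regular auction of one object, the following are equivalent.*

*(i) The auction is coarse.*

*(ii) The auction has a $2$-moment equilibrium.*

*(iii) $\sup_bA_k(b)\ge N-1$, and whenever all bids lie in $X^*$,*
$$t_j(b,c)=A_j(b)-(N-2)\sum_{i=1}^j\frac{A_i(c_i)}{i},\qquad j=0,\dots,k.\tag{2}$$
*If $N\ge3$, then in addition $A_0=0$ on $X^*$.*

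*When these hold, it is an equilibrium for each type $v>0$ to submit the unique $b\in X^*$ with*
$$Z(F(v),b)=(N-1)F(v)^{N-2}\,\mathbb E_g[z\mathbf 1_{z\le v}].\tag{3}$$

Section 3.1 explains why such rules can be played with two moments, and Section 3.2 shows that there are no others. Both allow general prizes. Section 3.3 applies the theorem to particular formats.

### 3.1 Strategizing with Rebates

Consider the last expression in (1). A bidder can compute its first term from his own two moments. Its second term is an integral of what weaker types know. The designer can spare him from learning this term by reading it off the weaker bids.

**Definition 2.** A payment rule is a *rebate rule* on an interval $X\ni0$ if there are smooth functions $R_1,\dots,R_k$, vanishing at zero, such that for all bids in $X$ and all $q$,
$$t_j(b,c)=A_j(b)-\sum_{i=1}^jR_i(c_i),\qquad x'(q)\sum_{i=1}^k\nu_i(q)R_i(b)=x''(q)Z(q,b).\tag{4}$$

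The second identity determines the rebates from the charges. It also restricts the charges. The ratio $x''/x'$ has a simple pole at each complex root of $x'$, so rebates exist exactly when $Z(\cdot,b)$ vanishes at all these roots.

**Proposition 1.** *Take a regular rebate rule on $X$. Let $B:[0,1]\to X$ be continuous and strictly increasing, with $B(0)=0$. If $Z(q,B(q))=x'(q)P(q)$ for all $q$, then $B$ is an equilibrium. Conversely, if $B$ is an equilibrium, then $Z(q,B(q))=x'(q)(P(q)+\kappa)$ for a constant $\kappa\ge0$.*

### 3.2 Finite Moments and Local Responses

Rebates are the only way to make a regular auction coarse.

**Proposition 2.** *If a regular auction has an $n$-moment equilibrium $\beta$, then its payment rule is a rebate rule on $[0,\beta(1,g)]$ for every $g\in\mathcal G_b$.*

For the rest of this subsection, fix such an auction and such a $\beta$. The first lemma says that equilibrium bids can be moved near one quantile with almost no effect elsewhere. Tildes denote objects at a perturbed density, and the index of the sequence is suppressed.

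**Lemma 1.** *Fix $g\in\mathcal G_b$, a quantile $r\in(0,1)$, and a finite set $Q\subset(0,1)\setminus\{r\}$. There is a sequence of densities $\tilde g\in\mathcal G_b$ and numbers $\delta\downarrow0$ such that, with*
$$S=[r,r+\delta],\quad\Delta=\tilde B-B,\quad p=\tilde P-P,\quad\mu=\int_S\Delta,\quad\sigma=\int_Sp,$$
*the following hold.*

*(a) $\Delta=0$ on $Q\cup\{0,r,r+\delta,1\}$, $\sup|\Delta|\to0$, and $B(r+\delta)-B(r)=O(\delta)$.*

*(b) $p=0$ outside $S$, and $|p|+|\Delta|=O(\delta^2)$ on $S$.*

*(c) $\mu>0$, $\delta^4=o(\mu)$, and $\int_{[0,1]\setminus S}|\Delta|=o(\mu)$.*

The reason $\mu$ does not vanish is that $\int_0^1P=\frac12\int_0^1(1-F)^2$ is strictly convex in $F$. Finitely many linear constraints can remove the first-order change in this quantity, but they cannot remove the second-order change.

Next, define the expected effect of a bidder's own bid on his payment, and the effect of rival bids at quantile $s\ne q$:
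$$K(q)=\mathbb E\,\partial_bt\big(B(q);B(U_1),\dots,B(U_k)\big),$$
$$M(q,s)=k\,\mathbb E\,\partial_ct\big(B(q);B(s),B(U_2),\dots,B(U_k)\big).$$
Here $\partial_c$ differentiates in the first listed rival bid. A bidder in $Q$ does not react to the perturbation in Lemma 1, yet his payment must continue to satisfy (1). This determines $M$.

**Lemma 2.** *At every $g\in\mathcal G_b$, for distinct $q,r\in(0,1)$,*
$$M(q,r)=-\mathbf 1_{q>r}\,K(r)\,\frac{x''(r)}{x'(r)}.$$

Lemma 2 restricts only expectations, and only under bid distributions that arise in equilibrium. The last lemma shows that these distributions are rich enough to identify the payment rule.

Fix $g_0\in\mathcal G_b$ and let $X=[0,\beta(1,g_0)]$. Let $\mathcal H$ be the set of bid distributions generated by $\beta$ at those $g\in\mathcal G_b$ with $\beta(1,g)=\beta(1,g_0)$. Call a function of several points of $X$ *piecewise smooth* if, for each strict ordering of its arguments, it agrees with a function that is smooth on the closed cube. Call a tuple *generic* if its coordinates are distinct and interior to $X$.

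**Lemma 3.** *Let $\xi(y;z)$ be piecewise smooth on $X^i\times X^j$ and symmetric in $z$. Suppose that $\mathbb E_{z\sim H^j}\,\xi(y;z)=0$ for every $H\in\mathcal H$ and every generic $y$. Then $\xi$ vanishes at every generic $(y,z)$.*

### 3.3 Testing Auction Formats

Condition (iii) of Theorem 1 can be checked without solving for an equilibrium. The following corollaries concern regular auctions of one object.

**Corollary 1.** *With two bidders, an auction is coarse if and only if $\sup A_1\ge1$ and, for bids in $X^*$, each bidder's payment depends only on his own bid and on whether he wins.*

Thus the first-price and all-pay auctions are coarse, as is any mixture of their payments. A price strictly between the two bids is not.

**Corollary 2.** *If only the winner pays, an auction is coarse if and only if there is an increasing bijection $W$ from an interval $[0,\bar b)$, with $\bar b\le\infty$, onto $[0,1)$ such that, for bids in that interval,*
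$$t_k(b,c)=(N-1)W(b)-(N-2)W(c_k).$$
*An equilibrium is then given by $W(\beta(v,g))=\mathbb E_g[z\mid z\le v]$.*

Other formats appear when losers pay. With three bidders, let each bidder pay the sum of the margins by which he beats his rivals. This is (2) with $A_j(b)=jb$. By (3), the equilibrium bid is the single moment $\mathbb E_g[z\mathbf 1_{z\le v}]$.

**Corollary 3.** *In a coarse auction with $N\ge3$, the winner's payment is strictly decreasing in the second-highest bid when all bids lie in $X^*$. In any $n$-moment equilibrium, at every $g\in\mathcal G_b$ with mean above $1/(N-1)$, the winner pays more than his value with positive probability.*

## 4 Extensions

### 4.1 Several Prizes

General quantities $w_j$ cover position auctions, multi-prize contests and sales of identical units to unit-demand bidders. Call a rule *pay-as-bid* if each payment depends only on the payer's own bid and rank.

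**Theorem 2.** *Fix $0=w_0\le\dots\le w_k=1$.*

*(a) A coarse regular auction exists if and only if $w_k>w_{k-1}$. In that case, some regular auction has a $1$-moment equilibrium.*

*(b) A coarse regular pay-as-bid auction exists if and only if $w_j=j/k$ for all $j$.*

In particular, no regular auction is coarse if it sells between $2$ and $N-1$ identical units.

### 4.2 Scoring Auctions

In Feffer's procurement model, a seller of type $(m,f)\in[\underline m,\bar m]\times[\underline f,\bar f]$ supplies quality by exerting effort $e$ at cost $me+f$. Let $\Pi(s,m)$ be the largest value of price minus $me$ among contracts with score $s$. Assume that scores range over an open interval containing all break-even scores, and that $\Pi$ is smooth with $\Pi_s<0$. By the envelope theorem, break-even effort is $e_{BE}(m,f)=-\Pi_m(s,m)$, evaluated where $\Pi(s,m)=f$. Feffer's test for two-seller first-score auctions (his Proposition 4) is that $e_{BE}$ be affine in $f$.

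Now let sellers submit scores $s_1\ge\dots\ge s_N$, and require the winner to deliver a contract with score $\Sigma(s_1,\dots,s_N)$. Assume that $\Sigma$ is smooth, takes values in the score interval, and satisfies $\partial_1\Sigma>0$ and $\Sigma(s,\dots,s)=s$. The first-score auction has $\Sigma=s_1$.

A *common-cost state* is one in which all sellers have the same $m$, while $f$ has a positive density. These states lie outside the full-support state space of Feffer's Section 2. They describe a buyer who does not know the industry's marginal cost.

**Proposition 3.** *Let $N\ge3$. Suppose some $n$-moment strategy is a symmetric equilibrium at every common-cost state, with scores continuous and strictly decreasing in $f$. Then*
$$\Pi(\Sigma(s_1,\dots,s_N),m)=(N-1)\Pi(s_1,m)-(N-2)\Pi(s_2,m)\tag{5}$$
*whenever every $\Pi(s_i,m)$ lies in $(\underline f,\bar f)$. Moreover, $e_{BE}$ is affine in $f$.*

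For quasilinear scoring rules with unrestricted prices, the format in (5) also works when both costs are private. There $\Pi(s,m)=\Pi_0(m)-s$, so a seller acts as a bidder whose value is his pseudotype $\Pi_0(m)-f$ (Che, 1993; Asker and Cantillon, 2008). Set $\Sigma=(N-1)s_1-(N-2)s_2$. By Corollary 2, after rescaling values, it is an equilibrium for each seller to bid the mean pseudotype of weaker sellers. This takes two moments for any $N$.

### 4.3 Dropping Strictness

The gap between two and infinitely many moments depends on Assumption 1(b).

**Proposition 4.** *For every $n\ge2$, there is a two-bidder auction of one object that satisfies Assumption 1(a), charges only the winner, and has an $n$-moment equilibrium but no $(n-1)$-moment equilibrium.*

The construction uses a second-price rule for low bids. Weak bidders then reveal their values, and the designer can make a strong bidder's payment depend on as many moments of those values as she likes.

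## 5 Discussion

**Richer market research.** The necessity proofs use coarseness only through Lemma 1. That lemma needs only the following: for each $g$ and $v$, there are $n$ moments such that type $v$ bids the same at every density that matches $g$ on them. These moments may depend on $g$. Theorems 1 and 2 are therefore unchanged if bidders choose their $n$ moments sequentially, or if they may also ask for quantiles.

**Limits of the characterization.** I do not classify rules outside Assumption 1, such as the war of attrition or prices that depend only on losing bids. The latter class contains coarse auctions besides the second-price auction. With four bidders and the price $b_{(2)}-\frac12b_{(3)}$, substituting $B=V+P/q$ into (1) shows that bidding $v+\mathbb E_g[z\mid z\le v]$ is an equilibrium. Reserve prices, asymmetric bidders, and equilibria outside the class in Section 2.3 are also left open.

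## References

Akbarpour, M. and S. Li (2020). Credible auctions: A trilemma. *Econometrica* 88, 425–467.

Asker, J. and E. Cantillon (2008). Properties of scoring auctions. *RAND Journal of Economics* 39, 69–85.

Che, Y.-K. (1993). Design competition through multidimensional auctions. *RAND Journal of Economics* 24, 668–680.

Feffer, J. (2024). Scoring auctions with coarse beliefs. arXiv:2410.06150.

Filos-Ratsikas, A., Y. Giannakopoulos, A. Hollender and C. Kokkalis (2026). Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317.

Gretschko, V. and H. Mass (2024). Worst-case equilibria in first-price auctions. *Theoretical Economics* 19, 61–93.

Güth, W. and E. van Damme (1986). A comparison of pricing rules for auctions and fair division games. *Social Choice and Welfare* 3, 177–198.

Kasberger, B. (2022). An equilibrium model of the first-price auction with strategic uncertainty: Theory and empirics. arXiv:2202.07517.

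Mihelich, M. and Y. Shu (2018). k-price auctions and combination auctions. arXiv:1810.03494.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

Traub, J., G. Wasilkowski and H. Woźniakowski (1988). *Information-Based Complexity*. Academic Press.

## A Proofs from Section 3.1

**Proof of Proposition 1.** The bidder at quantile $q$ receives the $i$th rebate exactly when the $i$th lowest rival quantile is below $q$. By (4),
$$T_B(q)=Z(q,B(q))-\int_0^q\sum_i\nu_i(s)R_i(B(s))\,ds=Z(q,B(q))-\int_0^q\frac{x''(s)}{x'(s)}Z(s,B(s))\,ds .$$
Let $\rho(q)=Z(q,B(q))-x'(q)P(q)$. Then (1) is equivalent to $\rho(q)=\int_0^q\rho\,x''/x'$, which holds when $\rho=0$.

Conversely, this equation gives $(\rho/x')'=0$ on $(0,1)$. So $\rho=\kappa x'$ on $[0,1]$, by continuity. On $X$ we have $A_j'=\partial_bt_j\ge0$, and hence $Z\ge0$. Thus $\kappa\ge-P(q)$ for all $q\in(0,1)$, and $\kappa\ge0$. ∎

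## B Proofs from Section 3.2

**Proof of Lemma 1.** Take a small $\lambda\in(0,1)$, and then a small $\delta$. Constants $C$ may depend on the auction, $g$, $B$ and $r$, but not on $\lambda$ or $\delta$.

*Step 1: a grid.* First bound the rise of $B$ on $S$. With probability at least $1-k\delta$, no rival quantile lies in $S$. On that event, raising one's bid from $B(r)$ to $B(r+\delta)$ does not lower one's payment. If all rivals are below $r$, it raises the payment at a rate bounded away from zero. Payments are bounded on $[0,B(1)]^N$, so
$$T_B(r+\delta)-T_B(r)\ge\big(B(r+\delta)-B(r)\big)/C-C\delta .$$
The left side is at most $C\delta$ by (1). Hence $B(r+\delta)-B(r)\le C\delta$.

Choose a finite grid $\Gamma\supset Q\cup\{0,\delta^8,r,r+\delta,1\}$ that has $[0,\delta^8]$ and $S$ among its cells. Call the other cells *ordinary*, and require each ordinary cell $[q',q'']$ to satisfy
$$q''-q'\le\lambda q',\qquad B(q'')-B(q')\le\lambda .$$
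A geometric grid, refined by at most $B(1)/\lambda$ further points, achieves this with $|\Gamma|\le C_\lambda\log(1/\delta)$. Here $C_\lambda$ may also depend on $\lambda$ and $Q$.

*Step 2: a perturbation that the grid cannot detect.* Let $D=n|\Gamma|+4$. Consider functions $\varphi$ that vanish outside $S$ and are constant on each of $D$ equal subintervals of $S$. Put
$$h(q)=\int_0^q\varphi,\qquad\tilde g=g\cdot(1+\varphi\circ F),\qquad\text{so that}\quad\tilde F=F+h\circ F .$$
Require that
$$h(1)=0,\qquad\int_0^1h(F(v))\,dv=0,\qquad\int_0^1F(v)h(F(v))\,dv=0 .$$
Require also that $\tilde g$ and $g$ agree on the $n$ moments of each type $V(q)$ with $q\in\Gamma$. These are $D-1$ homogeneous linear conditions on $\varphi$. There is therefore a solution with $\max|\varphi|=1/2$, and then $\tilde g\in\mathcal G_b$.

Outside the interior of $S$ we have $\tilde V=V$. Each grid type thus keeps both his quantile and his bid, so $\Delta=0$ on $\Gamma$. By monotonicity, $B$ and $\tilde B$ have the same range on each cell. It follows that
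$$\sup|\Delta|\le\max\{\lambda,\,B(\delta^8),\,C\delta\}.\tag{6}$$

The two densities have the same mean, so $p(1)=0$ and $p$ vanishes outside $S$. Since $g$ is bounded away from zero, $|\tilde V-V|\le C\delta$ on $S$, and so $|p|\le C\delta^2$. Finally, $\int_0^1P=\frac12\int_0^1(1-F)^2$, and the constraints remove the linear term. Therefore
$$\sigma=\frac12\int_0^1h(F(v))^2\,dv\ge\frac1C\Big(\frac\delta D\Big)^3 .\tag{7}$$
The inequality holds because $g$ is bounded and $h$ has slope $\pm1/2$ on an interval of length $\delta/D$.

*Step 3: an exact equation for $\Delta$.* For $\tau\in[0,1]$, the function $B_\tau=B+\tau\Delta$ is strictly increasing. The ordering of the bids at given quantiles thus does not depend on $\tau$. Let $\bar K$ and $\bar M$ be the averages over $\tau$ of the functions $K$ and $M$ computed from $B_\tau$. Subtracting the two instances of (1) gives
$$\bar K(q)\Delta(q)+\int_0^1\bar M(q,s)\Delta(s)\,ds=x'(q)p(q)-\int_0^qx''p .\tag{8}$$

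All bids lie in $[0,B(1)]$, so $\bar K$ and $\bar M$ are bounded. Let $\omega(q,s)$ equal $1/q$ if $s<q$, and $1$ if $s>q$. The integrand defining $\bar M(q,s)$ vanishes outside the event $E$ that the bidder at $q$ has rank at least $\ell$. This event has probability at most $Cq^\ell\omega(q,s)$. Also, Assumption 1 gives $\bar K\ge(\pi_\ell+\pi_k)/C$. Hence
$$\bar K(q)\ge q^\ell/C,\qquad|\bar M(q,s)|\le Cq^\ell\omega(q,s).\tag{9}$$

For an ordinary cell $I=[q',q'']$, with $q\in I$ and $s\notin I$,
$$|\bar M(q,s)-\bar M(q',s)|\le C\lambda q^\ell\omega(q,s).\tag{10}$$
To see this, note that both integrands vanish outside $E$. Condition on which of the $U_i$ lie below $q$, which determines $E$. Some $U_i$ lies in $[q',q]$ with conditional probability at most $k\lambda$. If none does, the two integrands evaluate the same smooth function at points at most $\lambda$ apart. The same argument applies to the cell $S$, with $C\delta$ in place of $\lambda$.

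Similarly, for $s,s'$ in the interior of $S$ and $q$ outside that interior,
$$|\bar M(q,s)-\bar M(q,s')|\le C\delta q^\ell .\tag{11}$$
Here $\omega\le1/r$. Under the same conditioning, some $U_i$ lies in $S$ with probability at most $k\delta/\min\{r,1-r\}$. Otherwise the integrands differ by at most $C\delta$. In the same way, $\bar K$ varies by at most $C\delta$ on $S$.

*Step 4: the response outside $S$.* Let
$$a=\sup_S|\Delta|,\qquad Y(q)=\int_{[0,q]\setminus S}|\Delta| .$$
On an ordinary cell $I=[q',q'']$, the right side of (8) is constant and $\Delta(q')=0$. For $q\in I$, therefore,
$$\bar K(q)\Delta(q)=-\int_0^1\big[\bar M(q,s)-\bar M(q',s)\big]\Delta(s)\,ds .$$
Split the integral into three parts. For $s\in I$, use (9) and $|I|\le\lambda q'$. For $s\notin I\cup S$, use (10). For $s\in S$, use (11) to replace $s$ by the midpoint of $S$ inside the bracket, and then use (10). Dividing by $\bar K(q)$ gives
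$$\sup_I|\Delta|\le C\lambda\Big(\sup_I|\Delta|+\frac{Y(q')}{q'}+Y(1)+|\mu|\Big)+C\delta^2a .$$
For small $\lambda$, the first term on the right can be absorbed. Since $q\le2q'$ on $I$, we obtain, for almost every $q\in[\delta^8,1]$,
$$Y'(q)\le\frac{Y(q)}{2q}+L,\qquad L=C\lambda\big(Y(1)+|\mu|\big)+C\delta^2a .$$
This also holds on $S$, where $Y'=0$. Thus $(Y/\sqrt q)'\le L/\sqrt q$. Integrating from $\delta^8$, where $Y\le C\delta^8$, gives $Y(1)\le C\delta^4+2L$. Absorbing once more,
$$Y(1)\le C\big(\delta^4+\lambda|\mu|+\delta^2a\big).\tag{12}$$

*Step 5: the response inside $S$.* Subtract (8) at $r$ from (8) at $q\in S$. The version of (10) for the cell $S$ gives
$$|\bar K(q)\Delta(q)-x'(q)p(q)|\le C\delta\big(\delta^2+a+Y(1)\big).\tag{13}$$
Since $|\mu|\le\delta a$, inequality (12) gives $Y(1)\le C(\delta^4+\delta a)$. Then (13) gives $a\le C\delta^2+C\delta a$, so $a\le C\delta^2$. The right side of (13) is now $O(\delta^3)$. Integrating over $S$,
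$$\bar K(r)\mu=x'(r)\sigma+O(\delta^4).\tag{14}$$

Let $\lambda\to0$, and let $\delta\to0$ fast enough that $\delta D^3\to0$. This is possible because, for fixed $\lambda$, $D$ grows only logarithmically in $1/\delta$. By (7), $\delta^4=o(\sigma)$. By (14), $\mu>0$ eventually and $\delta^4=o(\mu)$. By (12), $Y(1)=o(\mu)$. Together with (6), this proves (a)–(c). ∎

The next two proofs use the following consequence of Lemma 1. Let $\gamma$ be a uniformly bounded sequence of functions on $[0,1]$. Suppose that they vary by $O(\delta)$ over the interior of $S$, and that their values there tend to $\gamma_0$. Then
$$\int_0^1\gamma\Delta=\gamma_0\mu+o(\mu).\tag{15}$$
Indeed, the integral outside $S$ is $o(\mu)$, and replacing $\gamma$ by a constant on $S$ costs $O(\delta^4)$.

**Proof of Lemma 2.** Apply Lemma 1 with $Q=\{q\}$, and evaluate (8) at $q$. By (11) and (15), the left side is $M(q,r)\mu+o(\mu)$. The right side is $-\mathbf 1_{q>r}x''(r)\sigma+O(\delta^4)$. Since $\bar K(r)\to K(r)$, equation (14) gives $\sigma/\mu\to K(r)/x'(r)$. Divide by $\mu$ and pass to the limit. ∎

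**Proof of Lemma 3.** Use induction on $j$, for all $i$ at once. The case $j=0$ is trivial. For $j\ge1$, fix $H\in\mathcal H$, with quantile function $B$, and a generic $y$. Let
$$\psi(c)=\mathbb E_H\,\xi(y;c,z_2,\dots,z_j).$$
I show that $\psi$ is constant off the coordinates of $y$. Its mean under $H$ is zero, so it then vanishes. The induction hypothesis, applied with parameters $(y,c)$, finishes the proof. Note that the perturbations in Lemma 1 stay in $\mathcal H$, because $\Delta(1)=0$.

*The derivative of $\psi$ vanishes.* By symmetry, $\xi$ does not jump when $c$ crosses another coordinate of $z$. So $\psi$ is Lipschitz on each interval cut out by the coordinates of $y$, with derivative $\mathbb E_H\,\partial_c\xi$.

Take $c$ inside such an interval. Apply Lemma 1 with $r=H(c)$ and $Q=\{H(y_1),\dots,H(y_i)\}$. The ordering of the points $y,B_\tau(U_1),\dots,B_\tau(U_j)$ does not depend on $\tau$. Therefore
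$$0=\mathbb E_{\tilde H}\xi-\mathbb E_H\xi=j\int_0^1\gamma\Delta,\qquad\gamma(s)=\int_0^1\mathbb E\,\partial_c\xi\big(y;B_\tau(s),B_\tau(U_2),\dots,B_\tau(U_j)\big)\,d\tau .$$
As in (11), $\gamma$ varies by $O(\delta)$ on $S$, and its values there tend to $\psi'(c)$. By (15), $\psi'(c)=0$.

*The jumps of $\psi$ vanish.* It suffices to consider the jump at $y_1$. Apply Lemma 1 with $r=H(y_1)$ and $Q=\{H(y_2),\dots,H(y_i)\}$. Both $B$ and $\tilde B$ map $S$ onto the same interval $J$, of length $O(\delta)$, and $\int_J(H-\tilde H)=\mu$. Hence some $\tilde y_1\in J$ satisfies
$$\eta:=H(\tilde y_1)-\tilde H(\tilde y_1)\ge\frac{\mu}{C\delta}.$$
In particular, $\int_0^1|\Delta|=O(\delta^3)=o(\eta)$. With $\tilde y=(\tilde y_1,y_2,\dots,y_i)$, the hypothesis gives
$$0=\mathbb E\Big[\xi\big(\tilde y;\tilde B(U_1),\dots,\tilde B(U_j)\big)-\xi\big(\tilde y;B(U_1),\dots,B(U_j)\big)\Big].$$

Let $S'=(\tilde H(\tilde y_1),H(\tilde y_1))\subset S$. These are the quantiles whose bids move from below $\tilde y_1$ to above it. Divide the expectation into three events.

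- No draw lies in $S'$. The two argument lists then have the same ordering, and the contribution is $O(\int|\Delta|)=o(\eta)$.
- One draw lies in $S'$ and all others lie outside $S$. This has probability $j\eta(1+o(1))$, and the conditional expectation tends to $\psi(y_1+)-\psi(y_1-)$.
- The remaining event has probability $O(\eta\delta)$.

Dividing by $\eta$ shows that the jump is zero. ∎

**Proof of Proposition 2.** Fix $X$ and $\mathcal H$ as in Lemma 3. Write $d(b;c,z)=\partial_ct(b;c,z)$, where $z\in X^{k-1}$ lists the other rival bids. Lemma 2 says that, for $H\in\mathcal H$ and generic $(b,c)$,
$$k\,x'(H(c))\,\mathbb E_H\,d(b;c,z)=-\mathbf 1_{b>c}\,x''(H(c))\,\mathbb E_H\,\partial_bt(c;z_1,\dots,z_k).\tag{16}$$
Hence Lemma 3 applies to the two functions
$$\mathbf 1_{b<c}\,d(b;c,z)\qquad\text{and}\qquad\mathbf 1_{b>c}\mathbf 1_{b'>c}\big(d(b;c,z)-d(b';c,z)\big).$$
It shows that $d=0$ for $b<c$, and that $d=d(c,z)$ does not depend on $b$ for $b>c$. So, for bids in $X$, the payment $t_j$ does not depend on higher bids, and $\partial_b\partial_{c_i}t_j=0$ for all $i$. It follows that $\partial_bt_j=A_j'(b)$. For $b>c$, equation (16) becomes
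$$k\,x'(H(c))\,\mathbb E_H\,d(c,z)+x''(H(c))\,Z_b(H(c),c)=0 .\tag{17}$$

A power of $H(c)$ is the probability that several independent draws all lie below $c$. The left side of (17) is therefore the expectation of a piecewise smooth function of $c$ and finitely many draws from $H$. After symmetrization in the draws, this function vanishes by Lemma 3. So (17) holds for *every* atomless distribution $H$ on $X$.

Take $H=qH_1+(1-q)H_2$, where $H_1$ is supported below $c$ and $H_2$ above it. Then $H(c)=q$, and $\mathbb E_Hd(c,z)$ is a polynomial in $q$ of degree at most $k-1$. By (17), so is $x''(q)Z_b(q,c)/x'(q)$. Integrating in $c$ and expanding in the basis $\nu_1,\dots,\nu_k$ gives smooth functions $R_i$ that vanish at zero and satisfy the second identity in (4).

Finally, let $i(c,z)$ be one plus the number of coordinates of $z$ below $c$. It equals $i$ with probability $\nu_i(H(c))/k$. Equation (17) now reads
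$$\mathbb E_H\big[d(c,z)+R'_{i(c,z)}(c)\big]=0 .$$
By Lemma 3, $\partial_{c_i}t_j=-R_i'(c_i)$ for $i\le j$. The two sides of the first identity in (4) thus have the same gradient on a convex region. Both vanish at the origin, so they are equal. ∎

## C Proofs of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** For one object, $x(q)=q^k$ and $x''/x'=(k-1)/q$. Since $\nu_i=i\pi_i/q$, the second identity in (4) becomes
$$\sum_{i=1}^ki\,\pi_i(q)R_i(b)=(k-1)\sum_{j=0}^k\pi_j(q)A_j(b).$$
The $\pi_j$ are linearly independent. So this holds exactly when $(k-1)A_0=0$ and $R_i=(k-1)A_i/i$. Condition (iii) therefore says that $\sup A_k\ge k$ and that the rule is a rebate rule on $X^*$.

Clearly (ii) implies (i).

Assume (i). By Proposition 2, the rule is a rebate rule on $[0,\beta(1,g)]$ for every $g\in\mathcal G_b$. Proposition 1, evaluated at $q=1$, gives
$$A_k(\beta(1,g))\ge k\,\mathbb E_g[z].\tag{18}$$
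Means in $\mathcal G_b$ come arbitrarily close to $1$. Hence $\sup A_k\ge k$, and the nested intervals $[0,\beta(1,g)]$ cover $X^*$. This proves (iii).

Assume (iii). For $q\in(0,1]$, the equation $Z(q,b)=kq^{k-1}P(q)$ can be written as
$$\sum_{j=0}^k\binom kj\Big(\frac{1-q}q\Big)^{k-j}A_j(b)=k\,\frac{P(q)}q .$$
The right side is continuous and strictly increasing in $q$, lies in $(0,k)$, and tends to zero with $q$. On $X^*$, each $A_j$ is nonnegative and nondecreasing, and $A_k$ is an increasing bijection onto $[0,k)$. The left side therefore vanishes at $b=0$, is strictly increasing in $b$, is nonincreasing in $q$, and is at least $A_k(b)$.

It follows that there is a unique solution $B(q)\in X^*$. It is continuous and strictly increasing, and it tends to zero with $q$. By Proposition 1, it is an equilibrium. At $q=F(v)$ its defining equation is (3), which involves two moments. This proves (ii). ∎

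**Proof of Corollaries 1–3.** Corollary 1 is the case $N=2$ of (iii). For Corollary 2, we have $A_j=0$ for $j<k$. Put $W=A_k/k$ in (2) and (3).

For Corollary 3, equation (2) gives $\partial_{c_k}t_k=-(k-1)A_k'(c_k)/k<0$. If $\mathbb E_g[z]>1/k$, then (18) gives $A_k(\beta(1,g))>1$. By continuity, the winner pays more than $1$ whenever his value is close to $1$ and all other values are close to $0$. ∎

## D Proofs from Section 4

**Proof of Theorem 2.** (a) If $w_k=w_{k-1}$, then $x'(1)=k(w_k-w_{k-1})=0$, so $x''/x'$ has a pole at $1$. In a coarse regular auction, Proposition 2 and (4) would force $A_k(b)=Z(1,b)=0$ on an interval. This contradicts Assumption 1.

Now suppose $w_k>w_{k-1}$. Define
$$\alpha_j=j(w_j-w_{j-1})+(k-j)(w_{j+1}-w_j),$$
omitting terms with coefficient zero. Differentiating the $\pi_j$ shows that $x'=\sum_j\alpha_j\pi_j$. Let a bidder pay $\int_0^b\alpha_{j(y)}\,dy$, where $j(y)$ is the number of rival bids below $y$. All $\alpha_j$ are nonnegative and $\alpha_k>0$, so this rule is regular with $\ell=\min\{j:\alpha_j>0\}$. Its expected payment is $T_B(q)=\int_0^qx'\,dB$. Hence $B=P$ satisfies (1), and $\beta(v,g)=\mathbb E_g[z\mathbf 1_{z\le v}]$ is a $1$-moment equilibrium.

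(b) A pay-as-bid rebate rule has $R_i=0$ for all $i$. Then (4) gives $x''=0$, so $x(q)=q$ and $w_j=j/k$. Conversely, these prizes give $\alpha_j=1$ for all $j$. The rule constructed in (a) is then the all-pay auction. ∎

**Proof of Proposition 3.** Fix $m$, and define values and the winner's payment by
$$v=\frac{\bar f-f}{\bar f-\underline f},\qquad t_k=\frac{\bar f-\Pi(\Sigma,m)}{\bar f-\underline f}.$$
The winner's profit is proportional to $v-t_k$, and losers pay nothing. The weakest type never wins, so the envelope identity gives $T_B(q)=\int_0^qV(s)\,d(s^k)$. Divide by $q^k$ and let $q\to0$. Since $\Sigma(s,\dots,s)=s$, the lowest score $s_0$ satisfies $\Pi(s_0,m)=\bar f$.

Relabel the scores from $s_0$ upward smoothly as $[0,\infty)$. The result is a coarse regular auction in which only the winner pays, so Corollary 2 applies. Setting all bids equal identifies $W$ with $(\bar f-\Pi(s,m))/(\bar f-\underline f)$. This gives (5).

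Identity (5) holds on an open set of $(m,s_1,\dots,s_N)$, and $\Sigma$ does not depend on $m$. Differentiate it in $m$ and write $f_i=\Pi(s_i,m)$. For $\underline f<f_1<f_2<\bar f$,
$$e_{BE}\big(m,kf_1-(k-1)f_2\big)=k\,e_{BE}(m,f_1)-(k-1)\,e_{BE}(m,f_2).$$
Apply $\partial^2/\partial f_1\partial f_2$ and let $f_2\downarrow f_1$. This gives $k(k-1)\,\partial_f^2e_{BE}(m,f_1)=0$. Since $k\ge2$, break-even effort is affine in $f$. ∎

**Proof of Proposition 4.** Choose smooth functions $y$ and $u$ on $[0,\infty)$. Let $y$ increase strictly from $0$ to $1/2$ on $[0,1]$ and equal $1/2$ thereafter. Let $u$ vanish on $[0,1]$ and increase strictly to infinity thereafter. The loser pays nothing, and the winner pays
$$t_1(b,c)=y(c)+u(b)\big(1+u(b)y(c)\big)^{n-2}.$$
This satisfies Assumption 1(a).

Among types who bid at most $1$, equation (1) is equivalent to $y(\beta(v))=v$. By continuity, these are exactly the types $v\le1/2$. For $v>1/2$, equation (1) says that the number $u=u(\beta(v))$ solves $\mathbb E_g[\chi_u(z)]=0$, where
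$$\chi_u(z)=\mathbf 1_{z\le v}\Big[u\big(1+u\min\{z,\tfrac12\}\big)^{n-2}-(z-\tfrac12)_+\Big].$$
This equation has a unique positive solution, which is continuous in $v$ and tends to zero as $v\downarrow1/2$. The bracket is positive for $z\le1/2$ and decreasing thereafter. At the solution it must therefore be negative for $z\ge v$, which makes the solution strictly increasing in $v$. So there is exactly one equilibrium at each $g$.

As a polynomial in $u$, the coefficients of $\chi_u$ are nonzero multiples of the $n$ functions
$$\mathbf 1_{z\le v}\,(z-\tfrac12)_+,\qquad\mathbf 1_{z\le v}\min\{z,\tfrac12\}^i\quad(i=0,\dots,n-2).\tag{19}$$
Their means determine the bid, so $n$ moments suffice.

For the lower bound, fix $v\in(1/2,1)$ and suppose that the means of $\zeta_1,\dots,\zeta_{n'}$ determine $\beta(v,\cdot)$. Take $g\in\mathcal G_b$, with solution $u$. If $\varphi$ is bounded and orthogonal to $1,\zeta_1,\dots,\zeta_{n'}$, then $g+\epsilon\varphi$ is a density with the same solution for small $\epsilon$. So $\varphi$ is orthogonal to $\chi_u$. It follows that $\chi_u$ lies in the span of $1,\zeta_1,\dots,\zeta_{n'}$, up to a null set.

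As $g$ varies, $u$ takes arbitrarily small positive values, and so infinitely many values. The span therefore contains all the functions in (19). Together with the constant function, these are $n+1$ linearly independent functions. Hence $n'\ge n$. ∎
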